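# The Sensing Capacity of Scalar I.I.D. Signals Is Uncomputable in General: A Threshold at One Location per Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*— How many locations can each sensor monitor, to a given distortion, when the measurements are linear, the noise is Gaussian and any power-constrained sensing matrix may be used? We show that this sensing capacity has no general computable formula, even for scalar i.i.d. signals. With at most one location per sensor, the optimal distortion has an elementary single-letter form. At every rational rate above one, no algorithm computes it to arbitrary precision from the signal law, the distortion measure and the SNR. This holds for sparse finite-alphabet signals under squared error or Hamming distortion, and for Bernoulli targets under general cost tables. Under squared error there is also, for each such rate, one fixed bounded source with a computable law whose optimal distortion is an uncomputable function of SNR. The proof reduces from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture. It does not exclude coarse approximations, or formulas for particular priors.**

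## I. Introduction

A network of $m$ sensors monitors $n$ locations. The state $\mathbf X\in\mathbb R^n$ has i.i.d. components, most of them zero, and the network reports $\mathbf Y=G\mathbf X+\mathbf N$. The designer chooses each sensor's beam, a row of $G$, subject to a power limit. The *sensing capacity* is the largest rate $n/m$ at which $\mathbf X$ can be reconstructed to a given distortion.

The notion is due to Rachlin, Negi and Khosla [11]. Aeron, Zhao and Saligrama [2] bounded it in terms of SNR, sparsity and sensing diversity; see also [1]. They compared narrow beams, filters and random beams, and their bounds led them to favor random ones. For i.i.d. Gaussian matrices, exact single-letter formulas have since been proved under conditions on the prior [4], [12].

The performance of the *best* matrix has remained open. Wu and Verdú [15] introduced its squared-error form $D_L^*$, found its phase transition for discrete-continuous mixtures, and noted that no general formula is known. For nonlinear encoders, Shannon's separation theorem gives a computable answer.

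We prove that for linear sensors there is none, as soon as the network compresses at all. The model has one encoder, one decoder, no memory and a scalar signal. Nothing in it distinguishes one location from another, so all of the difficulty comes from the choice of matrix.

The proof has two parts. First, a finite list of permitted cross-correlations between columns can force a matrix to encode a test on permutations. Second, when targets are rare, we bound the cost of interference below by a pair energy of the columns, uniformly over matrices and decoders. The cost table, or the signal law alone, can shape this energy so that it rewards the permitted cross-correlations.

Section II sets up the problem and Section III states the results. Section IV gives the steps of the reduction, and Section V compares with earlier work. The proofs are in the Appendix.

## II. Problem Set-up

### A. Signals and sensing matrices

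The components of $\mathbf X$ are independent copies of a bounded real variable $X$, with *sparsity ratio* $\Pr(X\ne0)$. The noise $\mathbf N\sim\mathcal N(0,I_m)$ is independent of $\mathbf X$, and the decoder knows $G$. Distortion is averaged over locations. It is measured by squared error, by Hamming distance, or by a finite nonnegative cost table $d(x,\hat x)$. Under squared error we clip estimates to the convex hull of the support, so all distortions are bounded.

*Definition 2.1:* A matrix is *feasible at SNR $\rho$* if each row has squared norm at most $\rho$. It has *diversity at most $l$* if each row has at most $l$ nonzero entries. Diversity is unrestricted unless stated otherwise.

We do not normalize $X$, since rescaling it is equivalent to rescaling $\rho$. Logarithms are natural.

### B. Sensing capacity and computability

*Definition 2.2:* The *sensing capacity* $C(d_0)$ is the supremum of $\lim n/m$ over sequences of feasible matrices and decoders for which the probability of distortion above $d_0$ tends to zero. For rational $R>0$, let $D(R)$ be the infimum of the expected distortion over all feasible matrices with $n=Rm$ and all decoders.

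Thus $C$ is the capacity of [2], optimized over the matrix.

*Definition 2.3:* An *instance* consists of a source with finitely many rational values and rational probabilities, a distortion measure (with rational entries if it is a table), and a rational $\rho>0$. A quantity is *computable* if one algorithm, given the input and a rational $\epsilon>0$, returns it to within $\epsilon$.

*Lemma 2.1:* If $d_0>D(R)$ then $C(d_0)\ge R$. If $d_0<D(R)$ then $C(d_0)<R$. The same holds under a diversity limit.

*Proof:* For the first claim, repeat a good matrix along the diagonal and apply the law of large numbers. For the second, a scheme achieving a rate $R'$ has expected distortion at most $d_0+o(1)$. Repeat it so that $Rm$ is an integer. If $n>Rm$, reveal and discard the worst locations. If $n<Rm$, add unobserved ones. This gives $D(R)\le d_0+d_{\max}(1-R'/R)_+$. ■

## III. Main Results

### A. Sensing with compression

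*Theorem 3.1:* Fix rationals $R>1$ and $\eta>0$. Take any one of the following families of instances, restricted to sparsity ratio at most $\eta$:

(a) finite-alphabet sources under squared error;

(b) finite-alphabet sources under Hamming distortion;

(c) Bernoulli sources on $\{0,1\}$ under finite cost tables.

The pairs (instance, rational $d_0$) with $C(d_0)<R$ are not recursively enumerable. Neither $D(R)$ nor $\min\{C(d_0),R\}$ is computable on the family. The same holds if a finite diversity limit is part of the input.

*Proof:* See the Appendix. ■

Under squared error the source can be fixed, at the price of an infinite alphabet and no sparsity guarantee.

*Theorem 3.2:* For each rational $R>1$ there is a bounded source $X$ for which $D(R)$, under squared error, is not a computable function of the rational SNR $\rho$. The law of $X$ is computable: an algorithm produces finite rational sources $X_e$, jointly distributed with $X$, such that $|X-X_e|\le2^{-e}$.

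*Proof:* See the Appendix. ■

*Corollary 3.1:* In each family of Theorem 3.1:

1. Every algorithmically generated sequence of valid upper bounds on $C$ fails to approach $C$ on some instance.
2. Every class of feasible matrices whose optimal distortion at rate $R$ is computable is strictly suboptimal on some instance.
3. No computable function of the instance and $\epsilon$ bounds the number of sensors needed to come within $\epsilon$ of $D(R)$.

*Proof:* A failure of 1 would enumerate the pairs with $C(d_0)<R$. A failure of 2 or 3 would compute $D(R)$, since the optimum at a fixed size can be approximated by a grid search. ■

### B. Sensing without compression

The condition $R>1$ is sharp, by a standard argument.

*Proposition 3.1:* Let $u(x)$ be the least expected distortion in estimating $X$ from $\sqrt x\,X+N$. For $R\le1$, $D(R)$ is the lower convex envelope of $u$, evaluated at $\rho/R$.

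*Proof:* Let $g_i$ be the columns of $G$. Revealing the other locations shows that location $i$ has distortion at least $u(|g_i|^2)$. The function $u$ is nonincreasing, and the mean of $|g_i|^2$ is at most $\rho/R$. This gives the lower bound. Since $n\le m$, orthogonal columns of two lengths approach the envelope. An orthogonal transformation of the sensors then equalizes the row norms [8]. ■

## IV. Effect of the Structure of the Sensing Matrix

Fix a rational $R>1$, and write $s=\rho/R$ for the power per location.

### A. Prescribed cross-correlations

Let $\Sigma$ be a finite alphabet, $\mathcal K$ a finite set of words over $\Sigma$, and $\mathcal F$ a family of subsets of $\mathcal K$. Given permutations $(\pi_u)_{u\in\Sigma}$ of a finite nonempty set, define $\pi_w$ for words by composition. A point $x$ *passes* if $\{w\in\mathcal K:\pi_wx=x\}\in\mathcal F$.

We use the following theorem of Bowen, Chapman, Lubotzky and Vidick [5, Theorems 7.3 and 7.4] and Bowen, Chapman and Vidick [6, Theorem 1.1], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [9].

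*Theorem 4.1 ([5], [6]):* An algorithm maps each Turing machine $\mathfrak M$ to a triple $(\Sigma,\mathcal K,\mathcal F)$ with the following property. If $\mathfrak M$ halts, some permutations make every point pass. Otherwise the fraction of passing points is bounded away from one, uniformly over all finite sets and permutations.

To obtain this form from the subgroup tests of [5], take the conjunction of the challenges of positive probability. Then replace each inverse $u^{-1}$ by a new letter $\bar u$, and require $\bar uu$ to fix the point.

For an $n\times n$ matrix $A$, write $\langle f\rangle_A=\frac1n\sum_{i\ne j}f(A_{ij})$. Call $A$ *$\delta$-normalized* if it is positive semidefinite, has rank at most $(1/R+\delta)n$, and satisfies $|A_{ii}-1|\le\delta$ for all $i$.

*Lemma 4.1:* There is an integer $L\ge2$, depending only on $R$, with the following property. From $\mathfrak M$ one can compute an integer $l$ and finite sets $\mathcal A_*\subseteq\mathcal A\subset[-1,1]\setminus\{0\}$ of computable reals. The number $1$ is not in the rational span of $\mathcal A$, and one can decide whether a list from $\mathcal A$ has squares summing to $R-1$. Call such a list a *profile*, and call it *special* if it meets $\mathcal A_*$.

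(i) If $\mathfrak M$ halts, there is a matrix $G_0$ with $n=Rm$, unit columns, rows of squared norm $R$, and diversity at most $l$. The nonzero inner products of each column with the others form a profile. A fraction $2/L$ of these profiles are special.

(ii) If $\mathfrak M$ does not halt, there are $\delta_0,\mu>0$ and a polynomial $Q(y)$, divisible by $y^2$, equal to $-1$ on $\mathcal A_*$ and to $0$ on $\mathcal A\setminus\mathcal A_*$, such that every $\delta_0$-normalized $A$ satisfies
$$\langle Q\rangle_A\ge-\frac1L-\mu\big(\langle y^2\rangle_A-(R-1)\big)_+ .\tag{1}$$

### B. Effect of the distortion measure

Let $\sigma(x)=\operatorname{sech}(x/2)$, and let $\gamma_x$ be the $\mathcal N(0,x)$ law. Given a continuous $v$ with $\sigma/2\le v\le2\sigma$, put
$$w=\tfrac14\,\sigma*v,\qquad \ell_0(t)=\int_{-\infty}^te^{\theta/2}w(\theta)\,d\theta,\qquad \ell_1(t)=\int_t^\infty e^{-\theta/2}w(\theta)\,d\theta .$$
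For a binary experiment $\mathcal E$ with equivalent laws, define
$$r(\mathcal E)=\min_t\ \{\mathbb E_0\ell_0(t)+\mathbb E_1\ell_1(t)\},$$
where $t$ ranges over functions of the observation. The log-likelihood ratio $\lambda$ attains the minimum.

Write $r(x)$ for the value on the experiment $\mathcal N(0,1)$ versus $\mathcal N(\sqrt x,1)$. Let $V_x(y)$ be the extra cost, in that experiment, of reporting $\lambda+y$ instead of $\lambda$.

*Lemma 4.2:* (i) Both losses are convex, $\frac12\le\ell_0''+\ell_1''\le2$, and $r'<0<r''$. Uniformly for $x\le1$, the function $V_x''$ lies between two positive constants and $V_x'''$ is bounded. Moreover,
$$V_x'(y)=2\sinh(y/2)\,e^{-x/8}\,(w*\gamma_x)(y).\tag{2}$$

(ii) Let $Q$ be a polynomial divisible by $y^2$, of degree at most $P$, where $P\ge2$. For every sufficiently small $s>0$ there is a choice of $v$ such that, with $\varepsilon=s^P$ and $c_s=s^2e^{-s/8}/2$,
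$$V_s(sy)=c_s\big[y^2+\varepsilon Q(y)+O(s\varepsilon)\,y^2\big]\qquad(|y|\le2).\tag{3}$$
The implied constant depends only on $Q$ and $P$.

### C. Effect of interference

Let $G$ have columns $g_i$, and put $s_i=|g_i|^2$. Let $\mathcal E_i$ be the experiment of deciding $X_i\in\{0,1\}$ from $\mathbf Y$ when the other components are Bernoulli($\alpha$). The cost of interference is
$$\Delta_i=r(\mathcal E_i)-r(s_i)\ge0 .$$
The next lemma needs no bound on the diversity or the operator norm of $G$.

*Lemma 4.3:* Fix $0<s\le\frac12$ and $v$. There is a constant $c_1$ such that, for each $\delta\in(0,\frac12]$, the following holds for all sufficiently small $\alpha$, uniformly in $G$ and its size. Suppose that $|s_i-s|\le\delta$ for all $i$ and that $\sum_i\Delta_i\le\alpha n$. Then there are a positive semidefinite $\tilde M$ of rank at most $m$ and a set $I$ of at least $(1-\delta)n$ locations such that, for $i\in I$,
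$$|\tilde M_{ii}-s|\le2\delta,\qquad \frac{\Delta_i}\alpha\ge(1-c_1\sqrt\delta)\sum_{j\ne i}V_s(\tilde M_{ij})-c_1\sqrt\delta .$$

### D. A computable benchmark

For a profile $a=(a_j)$, let $u(a)$ be the least expected distortion in estimating $X_0$ from
$$\sqrt s\Big(X_0+\sum_ja_jX_j\Big)+N,\tag{4}$$
where $X_0,X_1,\dots$ are independent copies of $X$. With empty maxima read as zero, put
$$U_{\mathfrak M}=\frac2L\max_{a\text{ special}}u(a)+\Big(1-\frac2L\Big)\max_au(a).$$
There are finitely many profiles and they can be listed. Hence $U_{\mathfrak M}$ is computable from $\mathfrak M$ and the instance.

*Proposition 4.1:* If $\mathfrak M$ halts, then $D(R)\le U_{\mathfrak M}$ for every bounded source, even with diversity limited to $l$. If $\mathfrak M$ does not halt, each family in Theorem 3.1 contains an instance with $D(R)>U_{\mathfrak M}$.

## V. Comparison with Existing Results

The rate-distortion bounds of [2] and the formulas of [4], [12] involve only scalar integrals and optimizations. Corollary 3.1 shows that no computable refinement of such expressions gives the optimum on all instances. Under squared error, $D(R)$ is the quantity $D_L^*$ of [15] at measurement rate $1/R$, up to normalization. The total power constraint used there is equivalent to ours, by an orthogonal transformation of the sensors. Thus $D_L^*$ has no general computable formula.

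Uncomputability was known for channels with memory [7]. The closest work in method is that of Xiao [16], who reduces from tests of fixed points of words in permutations to prove that quantum capacity is uncomputable. A recent preprint [17] constructs a Gaussian relay network whose capacity is an uncomputable number. In those problems the computation is built into a channel or a network. Here the channel is fixed, and the data are a scalar law, an SNR and, in case (c), a cost table.

Our hard instances are specially constructed and their gaps are very small. We obtain neither a single uncomputable number nor hardness of constant-factor approximation. Particular cases, such as Bernoulli targets under Hamming distortion, are not decided here.

## VI. Appendix

### A. Proof of Lemma 4.1

**Step 1: orthogonal matrices with prescribed entries.** Take $(\Sigma,\mathcal K,\mathcal F)$ from Theorem 4.1. Let $W$ be a finite set of words that contains $\mathcal K$, $\Sigma$ and the empty word $\emptyset$, and is closed under deleting the first letter.

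There are three *types*, $1,2,3$. The set $T$ of *colors* consists of $(w,12)$ and $(w,13)$ for $w\in W$, and $(u,23)$ for $u\in\Sigma\cup\{\emptyset\}$. A color is incident with the two types in its name. A *triangle* is a set $\{(w,12),(u,23),(uw,13)\}$ with $uw\in W$.

Consider nonzero functions $p(\theta)$ of $\theta\in\mathbb R^T$ that are integer combinations of monomials $\prod_t\chi_t(\theta_t)$, with $\chi_t\in\{1,\cos,\sin\}$ and coefficients bounded in absolute value by $2^{|T|}$. Call $p$ *admissible* if:

- (A1) $p(0)\in\{0,1\}$.
- (A2) If $p(0)=1$, there is a type $j$ such that $\partial_t^2p(0)$ is $-1$ for colors incident with $j$ and $0$ for the others. If $j=1$, then also $\{w\in\mathcal K:\partial_{(w,12)}\partial_{(\emptyset,12)}p(0)\ne0\}\in\mathcal F$.
- (A3) For each triangle $\{t,t',t''\}$, in any order, $\partial_t\partial_{t'}p(0)\ne0$ if and only if $\partial_{t''}p(0)=1$.

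The admissible functions form a computable finite set.

*Claim 1. If $\mathfrak M$ halts, some square matrix $O(\theta)$ with admissible or zero entries is orthogonal for all $\theta$ and has $O(0)=I$.*

Take permutations under which every point passes, and make one copy of the underlying set for each type. Join $(x,i)$ to $(\pi_wx,j)$ by an edge of color $(w,ij)$. Let $J_t$ be the skew-symmetric matrix supported on the edges of color $t$, equal to $+1$ when the row has the smaller type. Put
$$O(\theta)=\prod_t\exp(\theta_tJ_t),$$
with the factors ordered by the classes $12$, $13$, $23$.

Each factor rotates disjoint coordinate pairs. So the entries have the required form, and each row and column has at most $2^{|T|}$ nonzero entries. At zero we have $\partial_tO=J_t$, and $\partial_t\partial_{t'}O=J_tJ_{t'}$ if $t$ precedes or equals $t'$. This gives (A1) and (A2). In a triangle with $t$ preceding $t'$, the support of $J_tJ_{t'}$ is exactly the set where $J_{t''}=1$. This gives (A3).

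*Claim 2. If $\mathfrak M$ does not halt, there is $\gamma>0$ such that no matrix $O(\theta)$ with admissible or zero entries, $k\ge1$ rows and at most $(1+\gamma)k$ columns satisfies $O(\theta)O(\theta)^T\equiv I$.*

Suppose that $O$ is such a matrix. By (A1), the rows of $O(0)$ are distinct coordinate vectors. Use them to identify the row set $\Omega$ with a subset of the columns. Define the integer matrices $J_t=\partial_tO(0)$ and $H_{tt'}=\partial_t\partial_{t'}O(0)$. Differentiating $OO^T=I$ gives, for $x,y\in\Omega$,
$$J_t(x,y)=-J_t(y,x),\qquad H_{tt'}(x,y)+H_{tt'}(y,x)=-(J_tJ_{t'}^T+J_{t'}J_t^T)(x,y).\tag{5}$$

By (A2), the entry $O_{xx}$ assigns a type to $x$. Take $x=y$ and $t=t'$ in (5). Row $x$ of $J_t$ then vanishes unless $t$ is incident with that type, in which case it has one entry $\pm1$, in a column $t(x)$. If $t(x)\in\Omega$, then $t(t(x))=x$.

Evaluate $O$ at a point where no admissible function vanishes. Its columns have norm at most one, so each has boundedly many nonzero entries. Hence, apart from $O(\gamma k)$ starting points, colored walks of any fixed length stay in $\Omega$. The statements below hold outside exceptional sets of this size.

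Let $\{t,t',t''\}$ be a triangle and $y=t''(x)$. By (A3), exactly one of $H_{tt'}(x,y)$ and $H_{tt'}(y,x)$ is nonzero. So (5) gives $t(x)=t'(y)$ or $t'(x)=t(y)$. Each of the three points involved carries two of the three colors, which determines its type. Every color belongs to a triangle. Therefore each color matches its two types, each type has $k/3+O(\gamma k)$ points, and all triangles close.

Let $P_w$ be the map from type 1 to type 2 given by $(w,12)$, and $Q_u$ the map from type 2 to type 3 given by $(u,23)$. The triangles give $Q_uP_w=Q_\emptyset P_{uw}$. Extend the partial injections $Q_\emptyset^{-1}Q_u$ to permutations $\pi_u$ of the type 2 points. Then $P_w=\pi_wP_\emptyset$.

By (5), $H_{(w,12),(\emptyset,12)}(x,x)\ne0$ exactly when $P_wx=P_\emptyset x$. So (A2) says that $P_\emptyset x$ passes. A fraction $1-O(\gamma)$ of the points pass, contradicting Theorem 4.1 for small $\gamma$.

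**Step 2: a frame of redundancy $R$.** We construct a symmetric $L\times L$ matrix $\Gamma$, with real algebraic entries and unit diagonal, such that
$$\Gamma^2=R\,\Gamma,\qquad \Gamma_{12}^2\notin\operatorname{span}_{\mathbb Q}\{\Gamma_{1k}^2:k\ge3\}.\tag{6}$$
Suppose first that $R\ge2$. Begin with the unit vectors
$$e_1,\qquad \sin\tfrac\pi8\,e_1-\cos\tfrac\pi8\,\tfrac{e_2+e_3}{\sqrt2},\qquad \sin\tfrac\pi{12}\,e_1+\cos\tfrac\pi{12}\,e_j\quad(j=2,3).$$
Add the pairs $be_1\pm\sqrt{1-b^2}\,e_j$ for $\lceil R\rceil$ further coordinates $j$, where
$$2\lceil R\rceil b^2=R-1-\sin^2\tfrac\pi8-2\sin^2\tfrac\pi{12}.$$
The sum $S$ of their outer products satisfies $Se_1=Re_1$, and $S\preceq2I$ on $e_1^\perp$.

Work in a large dimension whose product with $R$ is an integer. Then $RI-S$ is positive semidefinite, with integer trace at least its rank. By the Schur–Horn theorem [8], it is a sum of outer products of unit vectors, necessarily orthogonal to $e_1$. These can be taken algebraic, because the real algebraic numbers form a real closed field.

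Let $\Gamma$ be the Gram matrix of all the vectors. The numbers $1$, $\sin^2\frac\pi8=\frac{2-\sqrt2}4$ and $\sin^2\frac\pi{12}=\frac{2-\sqrt3}4$ are rationally independent, which gives (6). For $1<R<2$, construct $\Gamma'$ for the rate $R/(R-1)$ and take $\Gamma=RI-(R-1)\Gamma'$.

**Step 3: the sets $\mathcal A_*\subseteq\mathcal A$, and part (i).** For $k<k'$ with $\Gamma_{kk'}\ne0$, consider the functions of $(\theta,\varphi)\in\mathbb R^T\times\mathbb R^L$
$$\Gamma_{kk'}\,\chi(\varphi_k-\varphi_{k'})\,p(\theta),\qquad \chi\in\{\cos,\sin,-\sin\},\tag{7}$$
where $p$ is admissible if $k=1$, and $p=1$ otherwise. Evaluate them at a fixed point whose coordinates are square roots of distinct primes. Let $\mathcal A$ consist of the values in $[-1,1]$. Let $\mathcal A_*$ consist of those with $(k,k')=(1,2)$, $\chi=\cos$ and $p(0)=1$.

By the Lindemann–Weierstrass theorem [3], exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence *a trigonometric polynomial with algebraic coefficients that vanishes at the chosen point vanishes identically*. In particular, each element of $\mathcal A$ is nonzero and comes from a unique function (7), and profiles can be recognized symbolically. The functions (7) have mean zero in $\varphi$, so $1\notin\operatorname{span}_{\mathbb Q}\mathcal A$.

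Suppose that $\mathfrak M$ halts, and take $O$ from Claim 1. Write $\Gamma=F^TF$ with $FF^T=RI$. Let $\operatorname{Rot}$ denote a planar rotation. At the chosen point, put
$$\Theta=\operatorname{diag}\big(\operatorname{Rot}(\varphi_1)\otimes O(\theta),\ \operatorname{Rot}(\varphi_2)\otimes I,\ \dots,\ \operatorname{Rot}(\varphi_L)\otimes I\big),\qquad G_0=(F\otimes I)\Theta^T .$$
Then $G_0G_0^T=RI$. The matrix $G_0^TG_0=\Theta(\Gamma\otimes I)\Theta^T$ has unit diagonal, and its other entries lie in $\mathcal A\cup\{0\}$. The rows that meet $\mathcal A_*$ are exactly those in its first two blocks. The diversity is at most $l=2L\cdot2^{|T|}$. This proves (i).

**Step 4: part (ii).** Let $q(y)=y^2\prod_{a\in\mathcal A}(y-a)^2$. Let $h$ be a polynomial divisible by $y^2$, equal to $1$ on $\mathcal A_*$ and to $0$ on $\mathcal A\setminus\mathcal A_*$.

*Claim 3. If $\mathfrak M$ does not halt, there is $\delta_0\in(0,1)$ such that $\langle h\rangle_A\le1/L$ for every $\delta_0$-normalized $A$ with $\langle q\rangle_A\le\delta_0$ and $\langle y^2\rangle_A\le R-1+\delta_0$.*

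Since $h(y)=O(y^2)$ on $[-2,2]$, the claim gives (1) with $Q=\mu q-h$ and $\mu$ large.

To prove it, take counterexamples with $\delta_0\to0$. Let $\Pi$ project onto the range of $A$. The computation behind Welch's bound [14] gives
$$\|A-R\Pi\|_F^2=\operatorname{tr}A^2-2R\operatorname{tr}A+R^2\operatorname{rank}A=o(n).$$
Round the diagonal of $A$ to $1$, and round the other entries symmetrically to nearest points of $\mathcal A\cup\{0\}$. Call the result $\hat A$. Since $q$ dominates a multiple of the squared rounding error, $\|\hat A-A\|_F^2=o(n)$. By Cauchy–Schwarz, $\langle h\rangle_{\hat A}=\langle h\rangle_A+o(1)$. So $\hat A$ has at least $n/L-o(n)$ entries in $\mathcal A_*$, which we call special.

Call a row *good* if it is within a small fixed distance of the corresponding row of $R\Pi$. There are $o(n)$ bad rows, and they contain $o(n)$ nonzero entries in total. Good rows have boundedly many nonzero entries. For good $x,y$, the number $(\hat A^2-R\hat A)_{xy}$ is small and lies in a fixed finite set. It is therefore zero, once the fixed distance is small enough.

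Replace each off-diagonal entry by its function (7), so that
$$\hat A=I+\sum_{k<k'}\Gamma_{kk'}\big[C_{kk'}(\theta)\cos(\varphi_k-\varphi_{k'})+S_{kk'}(\theta)\sin(\varphi_k-\varphi_{k'})\big]$$
with symmetric matrices $C_{kk'}$ and $S_{kk'}$. By Step 3, $(\hat A^2-R\hat A)_{xy}$ vanishes identically for good $x,y$. Add its constant Fourier coefficient in $\varphi$ to all its coefficients of $\cos2(\varphi_k-\varphi_{k'})$. The result is
$$\sum_{k<k'}\Gamma_{kk'}^2\,\big(C_{kk'}(\theta)^2\big)_{xy}=(R-1)\mathbf 1_{x=y}.\tag{8}$$

At $\theta=0$ all the $C_{kk'}$ have entries in $\{0,1\}$. So (8) forbids two good rows from having special entries in the same column. By symmetry, a row with two special entries has one in a column indexed by a bad row. There are only $o(n)$ such rows. Let $\Omega$ be the set of good rows with exactly one special entry. Then $|\Omega|\ge n/L-o(n)$, and at most $|\Omega|+o(n)$ rows contain a special entry.

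Only the terms with $k=1$ in (8) depend on $\theta$, and the entries of $C_{1k'}(\theta)^2$ have rational trigonometric coefficients. By (6), $(C_{12}(\theta)^2)_{xy}$ is therefore constant for good $x,y$. It follows that the rows of $C_{12}(\theta)$ indexed by $\Omega$ are orthonormal for all $\theta$. It also follows that every nonzero good row of $C_{12}$ contains a special entry. By symmetry, $C_{12}$ has at most $|\Omega|+o(n)$ nonzero columns. This contradicts Claim 2. ■

### B. Proof of Lemma 4.2

(i) We have
$$\ell_0'(t)=\frac12\int\frac{e^{\theta/2}v(\theta)}{1+e^{\theta-t}}\,d\theta,\qquad \ell_1'(t)=-\frac12\int\frac{e^{-\theta/2}v(\theta)}{1+e^{t-\theta}}\,d\theta .$$
So each $\ell_j''$ is the integral of $v$ against a positive kernel, and $|\ell_j'''|\le\ell_j''$. For $v=\sigma$, the function $w$ equals $w_0(t)=t/(2\sinh(t/2))$, and $\ell_0'+\ell_1'=t$. Comparison with this case gives the bounds on $\ell_0''+\ell_1''$. The bounds on $V_x$ follow from
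$$V_x''(y)=\mathbb E_0\big[\ell_0''(\lambda+y)+e^\lambda\ell_1''(\lambda+y)\big].$$

Put $\psi=e^{-|\cdot|/2}*w$, so that $\psi/4-\psi''=w$. The definition of the losses gives
$$r(\mathcal E)=\mathbb E_0\big[e^{\lambda/2}\psi(\lambda)\big].\tag{9}$$
In the Gaussian experiment, $\mathbb E_0[e^{\lambda/2}f(\lambda)]=e^{-x/8}\int f\,d\gamma_x$. This gives (2). Together with the heat equation it also gives
$$r'(x)=-\tfrac12e^{-x/8}\!\int w\,d\gamma_x,\qquad r''(x)=\tfrac14e^{-x/8}\!\int(w/4-w'')\,d\gamma_x .$$
Finally, $w/4-w''=\frac18\sigma^3*v>0$.

(ii) Take $v=\sigma(1+z)$ with $z$ in the span of $\sigma,\sigma',\dots,\sigma^{(P)}$. Consider the linear map from $z$ to the derivatives of orders $0,\dots,P$ of $\sigma*(\sigma z)*\gamma_s$ at zero. At $s=0$ its matrix is, up to row signs, the Gram matrix of the linearly independent functions $\sigma^{(j)}$ with weight $\sigma$. Its inverse is therefore bounded for small $s$.

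The target for $w*\gamma_s$ is
$$\tau(x)=w_0(x)\Big(1+\varepsilon\,\frac{Q'(x/s)}{2x/s}\Big).$$
The derivatives of both $\tau$ and $w_0*\gamma_s$ at zero, through order $P$, differ from those of $w_0$ by $O(s)$. So some $z$ with $\|z\|_\infty=O(s)$ makes $w*\gamma_s$ agree with $\tau$ through order $P$. The derivatives of order $P+1$ stay bounded on $[-1,1]$. Hence $w*\gamma_s-\tau=O(s^{P+1})$ on $[-2s,2s]$. Integrating (2) gives (3). ■

### C. Proof of Lemma 4.3

Let $M=G^TG$, and note that all $s_i\le1$. Constants in $O(\cdot)$ depend only on $s$ and $v$. Those in $O_K(\cdot)$ may also depend on a cutoff $K$. Terms $o(\cdot)$ refer to $\alpha\to0$ with $K$ and $\delta$ fixed, uniformly in $G$.

**Step 1: a bound for all decoders.** Fix $i$, and let $\mathbb E$ be expectation given $X_i=0$. Put
$$\lambda=\langle g_i,\mathbf N\rangle-s_i/2,\qquad f(t)=\ell_0(t)+e^\lambda\ell_1(t).$$
Shifting $\mathbf N$ by $g_i$ shows that $r(\mathcal E_i)=\mathbb Ef(t(\mathbf Y))$, where $t(\mathbf Y)$ is the square-integrable log-likelihood ratio. Also $r(s_i)=\mathbb Ef(\lambda)$ and $f''\ge\frac12\min(1,e^\lambda)$.

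Let $t^\circ$ and $F$ have all moments, with $\mathbb E[F\mid\mathbf Y]=0$. Expand $f$ about $t^\circ$, complete the square, and use $\mathbb E[F\,t(\mathbf Y)]=0$. This gives
$$\Delta_i\ge\mathbb E[f(t^\circ)-f(\lambda)]-\mathbb E[Ft^\circ]-\mathbb E\big[(1+e^{-\lambda})(F-f'(t^\circ))^2\big].\tag{10}$$
The use of test variables with conditional mean zero follows Weinstein and Weiss [13].

For $j\ne i$, put $\omega_j=\exp(\langle g_j,\mathbf N\rangle-s_j/2)$ and
$$S_j=X_j-\tfrac\alpha{1-\alpha}(1-X_j)\omega_j=(X_j-\alpha)\big(1+\tfrac\alpha{1-\alpha}\omega_j\big)-\alpha(\omega_j-1).\tag{11}$$
A Gaussian shift gives
$$\mathbb E[S_j\Phi(\mathbf Y,\mathbf N)]=\alpha\,\mathbb E\big[\Phi(\mathbf Y,\mathbf N)-\Phi(\mathbf Y,\mathbf N+g_j)\mid X_j=1\big].\tag{12}$$
In particular, $\mathbb E[S_j\mid\mathbf Y]=0$.

The matrix $\Xi_{jk}=e^{3M_{jk}}-1$ is positive semidefinite and has trace $O(n)$. Nelson's theorem [10] says that the Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. It yields
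$$\Big\|\sum_jb_j(\omega_j-1)\Big\|_4^2\le b^T\Xi b.\tag{13}$$

**Step 2: small subspaces carry little power.** In (10), take $t^\circ=\lambda$ and $F=\sum_jb_jS_j$ with $b_i=0$. By (11)–(13),
$$\Delta_i\ge\alpha\sum_jb_jM_{ij}-O\big(\alpha|b|^2+\alpha^2b^T\Xi b\big).$$
Let $P$ be an orthogonal projection of rank $\kappa n$. Use $b=(\kappa+\alpha)^{-1/2}(Pe_i-P_{ii}e_i)$ and sum over $i$. Since $\sum_i\Delta_i\le\alpha n$, we obtain
$$\operatorname{tr}(PM)=O\big(\sqrt{\kappa+\alpha}\big)\,n.\tag{14}$$

**Step 3: truncation.** Let $\Pi$ project onto the eigenspaces of $GG^T$ with eigenvalue at most $K$. Put $\tilde M=G^T\Pi G$ and $H=M-\tilde M$. Then $H\succeq0$, $H\tilde M=0$ and $\operatorname{rank}H\le n/K$. By (14), we can fix $K$ so that, for small $\alpha$, all but $\delta n/2$ locations have $H_{ii}\le\delta$.

Let $B$ have zero diagonal and off-diagonal entries $1-e^{-\tilde M_{ij}}$. These differ from $\tilde M_{ij}$ by at most $\tilde M_{ij}^2$, and $\sum_j\tilde M_{ij}^2\le K$. Hence $\|B\|\le2K+1$.

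Now let $P$ project onto the eigenspaces of $\Xi$ with eigenvalue above $\alpha^{-1/2}$. Its rank is $O(\sqrt\alpha\,n)$, so (14) gives
$$\|PB\|_F^2+\|GPB\|_F^2=O_K(\alpha^{1/4})\,n .$$
Let $I$ consist of the locations with $H_{ii}\le\delta$ and $|PBe_i|^2+|GPBe_i|^2\le\alpha^{1/8}$. For small $\alpha$ we have $|I|\ge(1-\delta)n$, and $|\tilde M_{ii}-s|\le2\delta$ on $I$.

Fix $i\in I$. Put $a_j=\tilde M_{ij}$ for $j\ne i$, with $a_i=0$, and put $b^\circ=Be_i$. Let $b$ be $b^\circ-Pb^\circ$ with its $i$th coordinate set to zero. Then
$$|a|^2\le K,\qquad |b-b^\circ|+|G(b-b^\circ)|=O(\alpha^{1/16}),\qquad b^T\Xi b=O_K(\alpha^{-1/2}).\tag{15}$$
Define
$$\xi=\sum_ja_j(X_j-\alpha),\qquad \zeta=\langle g_i-\Pi g_i,\mathbf N\rangle,\qquad t^\circ=\lambda+\xi,\qquad \tilde t=t^\circ-\zeta .$$
The variable $\zeta$ has variance $H_{ii}\le\delta$. Up to a constant, $\tilde t$ equals $\langle\Pi g_i,\mathbf Y\rangle$. We may therefore use $F=k(\tilde t)\sum_jb_jS_j$ in (10), where $k=\ell_0'$ is 2-Lipschitz.

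**Step 4: the three terms of (10).** The first term equals $\mathbb EV_{s_i}(\xi)$. Write $V=V_{s_i}$. For independent centered variables $S$ and $Z$, boundedness of $V'''$ gives
$$\mathbb E[V(S+Z)-V(S)-V(Z)]=O(\mathbb E|S|\,\mathbb EZ^2).$$
Also $\mathbb EV(a_j(X_j-\alpha))=\alpha V(a_j)+O(\alpha^2a_j^2)$. Add the terms of $\xi$ one at a time, and use (2) to replace $s_i$ by $s$. This gives
$$\mathbb E[f(t^\circ)-f(\lambda)]=\alpha\sum_jV_s(a_j)+O(\alpha\delta|a|^2)+o(\alpha).\tag{16}$$

For the second term, $\mathbb E[F\tilde t]=0$ and (12) give
$$\mathbb E[Ft^\circ]=\mathbb E[F\zeta]=-\alpha\sum_jb_jH_{ij}\,\mathbb E[k(\tilde t)\mid X_j=1].$$
The conditional expectation is within $2|a_j|$ of $\mathbb Ek(\tilde t)$, which is $O(1)$ for small $\alpha$. We also have $|H_{ij}|\le\sqrt\delta$, $|b_j^\circ-a_j|\le a_j^2$, and
$$\sum_ja_jH_{ij}=-\tilde M_{ii}H_{ii},\qquad \sum_j(b_j-b_j^\circ)H_{ij}=\langle G(b-b^\circ),g_i-\Pi g_i\rangle=o(1).$$
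Therefore
$$|\mathbb E[Ft^\circ]|=O\big(\alpha\sqrt\delta\,(1+|a|^2)\big)+o(\alpha).\tag{17}$$

For the third term, $f'(t^\circ)=k(t^\circ)(1-e^{-\xi})$. Hence
$$F-f'(t^\circ)=k(\tilde t)\,W+\big(k(\tilde t)-k(t^\circ)\big)(1-e^{-\xi}),\qquad W=\sum_jb_jS_j-(1-e^{-\xi}).$$
We can factor
$$e^{-\xi}=\big(1+O_K(\alpha)\big)\prod_j\Big(1-\frac{b_j^\circ(X_j-\alpha)}{1-\alpha b_j^\circ}\Big).$$
Expanding the product into orthogonal terms shows that $1-e^{-\xi}$ is within $O_K(\alpha)$ of $\sum_jb_j^\circ(X_j-\alpha)$ in $L^2$. By (11), (13) and (15), it follows that $\|W\|_2=O_K(\alpha^{9/16})$.

Conditionally on $\mathbf N$, the centered Bernoulli sums above are sub-Gaussian by Hoeffding's inequality. With (13), this gives $\|W\|_4=O_K(1)$, and every fixed moment of $(1+e^{-\lambda})k(\tilde t)^2$ is $O_K(1)$. Hölder's inequality with exponents $20$ and $20/19$, followed by interpolation, yields
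$$\mathbb E\big[(1+e^{-\lambda})k(\tilde t)^2W^2\big]=O_K\big(\|W\|_2^{9/5}\big)=O_K(\alpha^{81/80}).$$
Since $\xi$ is independent of $\mathbf N$, the remaining part contributes at most a constant times
$$\mathbb E[(1+e^{-\lambda})\zeta^2]\;\mathbb E(1-e^{-\xi})^2=O(\alpha\delta|a|^2)+o(\alpha).$$

Combining these bounds with (16) and (17),
$$\Delta_i/\alpha\ge\sum_jV_s(a_j)-O\big(\sqrt\delta\,(1+|a|^2)\big)-o(1).$$
Lemma 4.2(i) gives $|a|^2=O(\sum_jV_s(a_j))$, which completes the proof. ■

### D. Proof of Proposition 4.1

If $\mathfrak M$ halts, use $G=\sqrt s\,G_0$. The statistic $\langle g_i,\mathbf Y\rangle/\sqrt s$ has the form (4), so $D(R)\le U_{\mathfrak M}$. From now on, suppose that $\mathfrak M$ does not halt.

**Step 1: a gap in the interference.** Apply Lemma 4.2(ii) to the polynomial $Q$ of Lemma 4.1(ii), with a small rational $s$. Define $E_0<E_1<E_2$ by
$$\frac{E_0}{c_s}=R-1-\frac{1.8\,\varepsilon}L,\qquad \frac{E_1}{c_s}=R-1-\frac{1.5\,\varepsilon}L,\qquad \frac{E_2}{c_s}=R-1-\frac{1.2\,\varepsilon}L .$$
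For small $s$ these lie in $(0,1)$. Every profile has $\sum_jQ(a_j)\le0$, and every special profile has $\sum_jQ(a_j)\le-1$. So (3) gives, for small $s$,
$$\frac2L\max_{a\text{ special}}\sum_jV_s(sa_j)+\Big(1-\frac2L\Big)\max_a\sum_jV_s(sa_j)\le E_0.\tag{18}$$

A $\delta'$-normalized matrix satisfies $\langle y^2\rangle_A\ge R-1-O(\delta')$, because $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/\operatorname{rank}A$. By (1) and (3), for small $s$ and then small $\delta'$, every such matrix has $\langle V_s(s\,\cdot)\rangle_A\ge E_2$.

Fix $s$, $v$ and $\rho=Rs$. There is then a $\delta>0$ such that, for all small $\alpha$,
$$|s_i-s|\le\delta\ \text{ for all }i,\quad m\le(1/R+\delta)n\quad\Longrightarrow\quad\sum_i\Delta_i\ge\alpha E_1n.\tag{19}$$
Indeed, if the conclusion fails, Lemma 4.3 applies. The matrix $\tilde M_{II}/s$ is $\delta'$-normalized when $\delta$ is small. Since $V_s\ge0$, we get $\sum_i\Delta_i\ge\alpha n(E_2-O(\sqrt\delta))$, a contradiction.

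For a feasible $G$ with $n=Rm$, the mean of the $s_i$ is at most $s$. Call $i$ an *outlier* if $|s_i-s|>\delta$, and let $\phi$ be the fraction of outliers. Since $r''>0$, there is $c>0$ with
$$r(x)\ge r(s)+r'(s)(x-s)+2c\min\{(x-s)^2,|x-s|\}\qquad(x\ge0).\tag{20}$$
Below, $\alpha$ is rational and tends to zero with $s$, $v$ and $\delta$ fixed.

**Step 2: cost tables.** Let $X$ be Bernoulli($\alpha$), with $d(0,t)=\ell_0(t)/(1-\alpha)$ and $d(1,t)=\ell_1(t)/\alpha$. By (20), the distortion is at least $r(s)+c\delta^2\phi$. If $\phi\le\delta/2$, reveal the outliers and apply (19) to the remaining columns. This adds $\alpha E_1(1-\phi)$ to the bound. In either case,
$$D(R)\ge r(s)+\alpha E_1$$
for small $\alpha$.

In (4), report the log-likelihood ratio computed as if there were no interference. The risk is
$$r(s)+\mathbb EV_s\Big(s\sum_ja_jX_j\Big)=r(s)+\alpha\sum_jV_s(sa_j)+O(\alpha^2).$$
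By (18), $U_{\mathfrak M}<D(R)$ for small $\alpha$. Finally, restrict $t$ to a large fine finite grid and round the costs up to rationals. This cannot decrease $D(R)$, and it increases $U_{\mathfrak M}$ arbitrarily little. This proves case (c).

**Step 3: moving the table into the source.** Now take squared error or Hamming distortion. Let $\mathcal R_p(\mathcal E)$ be the Bayes risk of a Bernoulli($p$) bit in the experiment $\mathcal E$. For $p(\theta)=1/(1+e^\theta)$, the two risks are respectively
$$\tfrac14\sigma(\theta)\,\mathbb E_0\big[e^{\lambda/2}\sigma(\lambda-\theta)\big]\qquad\text{and}\qquad\tfrac12\sigma(\theta)\,\mathbb E_0\big[e^{\lambda/2}e^{-|\lambda-\theta|/2}\big].$$
Comparison with (9) gives
$$r(\mathcal E)=\int\mathcal R_{p(\theta)}(\mathcal E)\,\nu(\theta)\,d\theta,$$
where $\nu=(e^{-|\cdot|/2}*v)/\sigma$ for squared error and $\nu=2w/\sigma$ for Hamming distortion. In both cases $0<\nu(\theta)=O(1+|\theta|)$.

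The risk $\mathcal R_p$ is 1-Lipschitz in $p$ and at most $\min(p,1-p)$. Truncate the integral at $|\theta|=3\log(1/\alpha)$ and discretize it. This gives finitely many rationals $p_k\in(0,1)$ and $\nu_k>0$, indexed by $k\ge1$, such that for all $\mathcal E$,
$$\Big|r(\mathcal E)-\sum_k\nu_k\mathcal R_{p_k}(\mathcal E)\Big|\le\alpha^2,\quad \sum_k\nu_k=O\big(\log^2\tfrac1\alpha\big),\quad \sum_k\nu_k\min(p_k,1-p_k)=O(1).\tag{21}$$

Choose a rational $\beta\sim\alpha/\sqrt{\log(1/\alpha)}$. Let a *label* $Z$ equal $k\ge1$ with probability $\beta\nu_k$, and $0$ with the remaining probability $\pi_0=1-o(1)$. Put $p_0=\alpha$. Given $Z$, let $B$ be Bernoulli($p_Z$). For a large integer $\Lambda$, the source is
$$X=\Lambda Z+\tilde B,\qquad \tilde B=B-\mathbf 1\{p_Z>1/2\}.$$
Its sparsity ratio tends to zero with $\alpha$.

Let $\mathcal R_\alpha(x)$ be the risk in the Gaussian experiment of SNR $x$. For the two distortions, the gain $\mathcal R_\alpha(0)-\mathcal R_\alpha(x)$ is respectively
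$$\alpha^2(1-\alpha)^2\,\mathbb E_0\frac{(e^\lambda-1)^2}{1-\alpha+\alpha e^\lambda}\qquad\text{and}\qquad\mathbb E_0(\alpha e^\lambda-1+\alpha)_+ .$$
For $x\le1$, these are $\alpha^2(e^x-1)+O(\alpha^3)$ and $O(\alpha^3)$. For $x\ge1$, both are at most
$$\min\{\alpha,O(\alpha^2e^x)\}=O\big(\alpha x/\log(1/\alpha)\big)=o(\beta)\,x.$$
Now $\alpha^2/\beta\to0$ and $\alpha^3/\beta=o(\alpha)$. So (20) also holds for $r+\pi_0\mathcal R_\alpha/\beta$, with a slightly changed negative slope, with $c$ in place of $2c$, and with an additive error $o(\alpha)$. Hence
$$\frac1n\sum_i\big[\pi_0\mathcal R_\alpha(s_i)+\beta r(s_i)\big]\ge\pi_0\mathcal R_\alpha(s)+\beta\big[r(s)+c\delta^2\phi-o(\alpha)\big].\tag{22}$$

**Step 4: the lower bound on $D(R)$.** Reveal all labels, and let $J$ be the set of non-outliers with label zero. If $Z_i=0$, reveal all the other bits, which leaves risk $\mathcal R_\alpha(s_i)$. If $Z_i\ge1$, reveal the other bits outside $J$. The remaining interferers are Bernoulli($\alpha$), and their index set $J\setminus\{i\}$ is independent of $Z_i$. Let $\Delta_i$ be their interference cost. By (21), location $i$ has distortion at least
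$$\pi_0\mathcal R_\alpha(s_i)+\beta\big[r(s_i)+\mathbb E\Delta_i-\alpha^2\big].$$

Suppose that $\phi\le\delta/4$. By Markov's inequality, $|J|\ge(1-\delta/2)n$ with probability $1-o(1)$. Applying (19) to the columns in $J$ gives
$$\sum_i\mathbb E\Delta_i\ge\mathbb E\sum_{i\in J}\Delta_i\ge\alpha E_1(1-\phi-o(1))\,n .$$
If instead $\phi>\delta/4$, the term $c\delta^2\phi$ in (22) already exceeds $\alpha E_1$. So, uniformly in $\Lambda$,
$$D(R)\ge\pi_0\mathcal R_\alpha(s)+\beta\big[r(s)+\alpha E_1-o(\alpha)\big].\tag{23}$$

**Step 5: the upper bound on $U_{\mathfrak M}$.** Fix $\alpha$ and let $\Lambda\to\infty$. The variable $Z_0+\sum_ja_jZ_j$ takes finitely many values. It can be recovered from (4) with error probability exponentially small in $\Lambda^2$, and an error costs $O(\Lambda^2)$. It determines $Z_0$, because $1\notin\operatorname{span}_{\mathbb Q}\mathcal A$. At vanishing cost, the decoder thus has $Z_0$ and
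$$\sqrt s\Big(B_0+\sum_ja_j\tilde B_j\Big)+N .$$

By (21), $\Pr(\tilde B=1)=\alpha+o(\alpha)$ and $\Pr(\tilde B=-1)=o(\alpha)$. As in Step 2, this experiment has
$$r(\mathcal E)\le r(s)+\alpha\sum_jV_s(sa_j)+o(\alpha).$$
The labels $Z_0\ge1$ contribute at most $\beta(r(\mathcal E)+\alpha^2)$ to the risk.

For $Z_0=0$, the risk is at most $\mathcal R_\alpha(s)+O(\alpha^3)$. Under Hamming distortion, guessing zero achieves this. Under squared error, use the estimate $\alpha e^{\lambda+\xi}$, where $\lambda$ is the interference-free log-likelihood ratio and $\xi=s\sum_ja_j\tilde B_j$. The sum $\lambda+\xi$ is observed. The mean squared distance of this estimate from the interference-free posterior mean is $O(\alpha^3)$, since $\xi$ is bounded and is nonzero with probability $O(\alpha)$.

By (18), for large enough $\Lambda$,
$$U_{\mathfrak M}\le\pi_0\mathcal R_\alpha(s)+\beta\big[r(s)+\alpha E_0+o(\alpha)\big].$$
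Comparison with (23) proves cases (a) and (b). ■

### E. Proof of Theorem 3.1

By Proposition 4.1 and Lemma 2.1, $\mathfrak M$ fails to halt if and only if the family contains an instance and a rational $d_0>U_{\mathfrak M}$ with $C(d_0)<R$. The inequality $d_0>U_{\mathfrak M}$ can be verified in finite time whenever it holds. An enumeration of the pairs with $C(d_0)<R$ would therefore enumerate the non-halting machines, which is impossible.

An algorithm for $\min\{C(d_0),R\}$ would give such an enumeration. An algorithm for $D(R)$ would let us search directly for an instance with $D(R)>U_{\mathfrak M}$.

For the last assertion, supply the limit $l$ of Lemma 4.1. The halting case is unchanged, and in the other case a diversity limit can only increase $D(R)$. ■

### F. Proof of Theorem 3.2

Write $D(X,\rho)$ and $U_{\mathfrak M}(X,\rho)$ for the squared-error quantities at rate $R$. Enumerate all triples $(\mathfrak M_e,X^{(e)},\rho_e)$ of a machine, a finite rational source and a positive rational SNR, each infinitely often. Take the $X^{(e)}$ independent, and put
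$$X_e=\sum_{j\le e}\tau_jX^{(j)}.$$
At stage $e$, search for a positive rational $\tau_e$ with $\tau_e\max|X^{(e)}|\le2^{-e}$ such that, for all $j\le e$,
$$U_{\mathfrak M_j}(X_e,\rho_j/\tau_j^2)<\tau_j^2\big[U_{\mathfrak M_j}(X^{(j)},\rho_j)+1/j\big].\tag{24}$$

Every small enough $\tau_e$ works. For $j<e$ this follows by continuity from the previous stage. For $j=e$, the rational variable $X_{e-1}$ acts as a label with spacing proportional to $1/\tau_e$, and it is removed as in Step 5 above. Both sides of (24) are computable, so the search terminates.

Let $X=\lim_eX_e$. Then $|X-X_e|\le2^{-e}$, and (24) holds for $X$ with weak inequality.

If $\mathfrak M_e$ halts, Proposition 4.1 gives
$$D(X,\rho_e/\tau_e^2)\le\tau_e^2\big[U_{\mathfrak M_e}(X^{(e)},\rho_e)+1/e\big].\tag{25}$$
For every $e$, revealing the other summands of $X$ gives
$$D(X,\rho_e/\tau_e^2)\ge\tau_e^2\,D(X^{(e)},\rho_e).$$
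If $\mathfrak M$ does not halt, the instance supplied by Proposition 4.1 appears with $\mathfrak M$ at arbitrarily large indices $e$. So (25) fails for one of them. An algorithm for $\rho\mapsto D(X,\rho)$ would detect this failure and thereby enumerate the non-halting machines. ■
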